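\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\br}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\po}{\pi_\Omega}
\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Complexity Proof for Robust and Stable\\ Principal Component Pursuit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable principal component pursuit (SPCP) is a convex program that separates a noisy, partly
observed matrix into a low-rank part and a sparse part. Robust principal component pursuit (RPCP)
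is its noiseless case. Aybat, Goldfarb and Ma showed that their partially smooth proximal gradient
method finds a feasible $\epsilon$-optimal solution in $\cO(1/\epsilon)$ iterations, each
consisting of one singular value decomposition and a subproblem that has a closed-form solution.
We give a short, self-contained proof of this theorem. The noise constraint only raises a
shrinkage threshold. Once the threshold is chosen so that the residual uses up the noise budget,
one application of the Cauchy--Schwarz inequality both solves the subproblem and drives the
convergence estimate. The same shrinkage identity gives the bounds for the alternating
linearization method. We also reduce the cost of finding the threshold to linear time.
\end{abstract}

\section{Introduction}
A few grossly wrong entries in a data matrix $D\in\br^{m\times n}$ are enough to ruin its principal
components. Robust principal component analysis therefore models $D$ as a low-rank matrix plus a
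sparse one. Cand\`es et al.~\cite{CLMW} and Chandrasekaran et al.~\cite{CSPW} gave conditions under
which the two parts are recovered by \emph{robust principal component pursuit} (RPCP),
\begin{equation}\label{eq:rpcp}
\min_{L,S\in\br^{m\times n}}\{\|L\|_*+\xi\|S\|_1:\ L+S=D\}.
\end{equation}
Here $\|L\|_*$ is the sum of the singular values of $L$ and $\|S\|_1:=\sum_{ij}|S_{ij}|$. The usual
weight is $\xi=1/\sqrt{\max\{m,n\}}$, but we allow any $\xi>0$. To accommodate dense noise, Zhou et
al.~\cite{Zhou} relaxed the constraint to $\nf{L+S-D}\le\delta$, which gives \emph{stable principal
component pursuit} (SPCP).

Suppose further that $D$ is known only on an index set $\Omega$, and let $\po$ set all other
entries of a matrix to zero. The problem then becomes
\begin{equation}\label{eq:missing}
\min_{L,S\in\br^{m\times n}}\{\|L\|_*+\xi\|S\|_1:\ \nf{\po(L+S-D)}\le\delta\},\qquad\delta\ge0.
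\end{equation}
Following Aybat, Goldfarb and Ma~\cite{AGM}, we put $f(L):=\|L\|_*$ and $g(S):=\xi\|\po(S)\|_1$ and
work with
\begin{equation}\label{eq:spcp}
\min\{f(L)+g(S):(L,S)\in\chi\},\qquad \chi:=\{(L,S):\nf{L+S-\po(D)}\le\delta\}.
\end{equation}
The objective has compact level sets in $\chi$, so a minimizer exists. We fix one and call it
$(L^*,S^*)$. A feasible point is \emph{$\epsilon$-optimal} if its value exceeds the minimum by at
most $\epsilon$. The following form of \cite[Theorem~1.1]{AGM} shows that nothing is lost by
passing to \eqref{eq:spcp}.

\begin{theorem}\label{thm:equiv}
If $\epsilon\ge0$ and $(L,S)$ is $\epsilon$-optimal for \eqref{eq:spcp}, then $(L,\po(S))$ is
$\epsilon$-optimal for \eqref{eq:missing}.
\end{theorem}
\begin{proof}
The map $(L,S)\mapsto(L,\po(S))$ takes feasible points of \eqref{eq:spcp} to feasible points of
\eqref{eq:missing}, and $(L,S)\mapsto(L,\po(S)-\pi_{\Omega^c}(L))$ does the reverse. Neither map
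increases the objective value, so the two minima are equal and the claim follows.
\end{proof}

The main result of \cite{AGM} concerns the partially smooth proximal gradient method (PSPG). It
states that PSPG finds an $\epsilon$-optimal point of \eqref{eq:spcp} in $\cO(1/\epsilon)$
iterations, and that an iteration needs one singular value decomposition (SVD) and a closed-form
step whose single parameter is found in $\cO(|\Omega|\log|\Omega|)$ time. The proof invokes
Nesterov's smoothing theorem~\cite{Nes} and refers to the analysis of FISTA by Beck and
Teboulle~\cite{BT} for the rate. Most of its length goes to the subproblem. There it introduces a
Lagrange multiplier, performs block elimination on the Karush--Kuhn--Tucker (KKT) system,
recognizes a second optimization problem in the result, computes the norm of the residual, and
tabulates the breakpoints of that norm. The case $\delta=0$ needs a separate argument. This
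treatment goes back to Aybat, Goldfarb and Iyengar~\cite{AGI}. It is used again by Aybat and
Iyengar~\cite{AI}, and the survey \cite{MA} quotes its conclusion. We know of no other proof.

Several general theories are nearby. Chambolle and Pock~\cite{CP15} and Tran-Dinh~\cite{TD}
analyze accelerated alternating minimization, of which PSPG is an instance, but take the solution
of the subproblems as given. Primal-dual methods~\cite{CP11} reach $\cO(1/\epsilon)$ with different,
averaged iterates. Deng, Li and Zhang~\cite{DLZ} solve the subproblem of the related square-root
model by shrinkage with a data-dependent threshold.

{\bf Our contribution.} We prove the theorem of \cite{AGM} for the same algorithm and for all
$\Omega$, $\xi>0$ and $\delta\ge0$ (Lemma~\ref{lem:sub} and Theorem~\ref{thm:main}). The proof rests
on one identity, \eqref{eq:shrink}, which says that the part of a matrix removed by shrinkage is
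aligned with the part that remains. At the smoothing parameter, this identity replaces Nesterov's
theorem and the descent lemma. At a parameter tuned to $\delta$, it replaces the whole KKT
analysis, including the separate case $\delta=0$. In \cite{AGI,AI} a variational inequality for the
subproblem is deduced from the KKT system after that system has been solved. We verify such an
inequality directly, in one line, and obtain both optimality and the convergence estimate from it.

The formulas being proved are those of \cite{AGI,AGM}, and \eqref{eq:shrink} is an instance of
Moreau's decomposition~\cite{Mor}. The telescoping sums are also known. The one for PSPG is that of
\cite{BT}, arranged with a convex combination as in \cite{Tseng,CD}, and those for alternating
linearization are due to Goldfarb, Ma and Scheinberg~\cite{GMS}. They are written out in full, so
no earlier convergence theorem is assumed. As in \cite{AGM}, we count exact operations on real
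numbers, and solving a quartic by radicals has constant cost.

{\bf Organization.} Section~\ref{sec:smooth} contains the shrinkage identity and the inequality it
implies. Section~\ref{sec:alm} applies them to the alternating linearization method for RPCP.
Section~\ref{sec:pspg} proves the main theorem, using only Section~\ref{sec:smooth}. The appendix
shows how to find the threshold without sorting.

\section{Smoothing and Shrinkage}\label{sec:smooth}
Write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for the largest absolute value of an
entry, and let
\[
\cB_f:=\{W:\|W\|\le1\},\qquad \cB_g:=\{Z:Z=\po(Z),\ \|Z\|_\infty\le\xi\}.
\]
For $h\in\{f,g\}$ we have $h(Y)=\max_{G\in\cB_h}\ip{Y}{G}$. The smoothing of $h$ with parameter
$\mu>0$ is the convex function
\[
h_\mu(Y):=\max_{G\in\cB_h}\Big\{\ip{Y}{G}-\frac\mu2\nf{G}^2\Big\}.
\]
With $r:=\min\{m,n\}$, the largest values of $\nf{G}^2$ on $\cB_f$ and $\cB_g$ are $r$ and
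$\xi^2|\Omega|$. Hence
\begin{equation}\label{eq:approx}
f_\mu\le f\le f_\mu+\tfrac12\mu r,\qquad g_\nu\le g\le g_\nu+\tfrac12\nu\xi^2|\Omega|.
\end{equation}

Given a matrix $Y$ with SVD $U\Diag(\sigma)V^\top$, define $W_\mu(Y)\in\cB_f$ and
$Z_\mu(Y)\in\cB_g$ by
\[
W_\mu(Y):=U\Diag\big(\min\{\sigma/\mu,1\}\big)V^\top,\qquad
[Z_\mu(Y)]_{ij}:=\sgn(Y_{ij})\min\{|Y_{ij}|/\mu,\xi\}\quad\text{for }(i,j)\in\Omega.
\]
Subtracting $\mu W_\mu(Y)$ from $Y$ replaces each $\sigma_i$ by $\max\{\sigma_i-\mu,0\}$, and a
singular value survives only where that of $W_\mu(Y)$ equals $1$. In the same way, an observed entry
of $X=Y-\mu Z_\mu(Y)$ is nonzero only where the entry of $Z_\mu(Y)$ equals $\xi\sgn(X_{ij})$. So for
$(h,G)=(f,W_\mu(Y))$ and for $(h,G)=(g,Z_\mu(Y))$ we have the \emph{shrinkage identity}
\begin{equation}\label{eq:shrink}
Y=X+\mu G,\qquad G\in\cB_h,\qquad \ip{X}{G}=h(X).
\end{equation}

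\begin{lemma}\label{lem:smooth}
If \eqref{eq:shrink} holds, then $\nabla h_\mu(Y)=G$, and for all matrices $P$ and $P'$,
\begin{equation}\label{eq:three}
h_\mu(P)-h_\mu(P')\le\ip{G}{P-P'}+\frac1{2\mu}\nf{P-Y}^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell(P):=\ip{P}{G}-\frac\mu2\nf{G}^2$. If $G+E\in\cB_h$, then $\ip{X}{E}\le0$ by
\eqref{eq:shrink}, and so
\[
\ip{P}{G+E}-\frac\mu2\nf{G+E}^2=\ell(P)+\ip{X}{E}+\ip{P-Y}{E}-\frac\mu2\nf{E}^2
\le\ell(P)+\frac1{2\mu}\nf{P-Y}^2.
\]
Thus $\ell(P)\le h_\mu(P)\le\ell(P)+\frac1{2\mu}\nf{P-Y}^2$ for every $P$, which gives both claims.
\end{proof}

In particular, $\nabla f_\mu=W_\mu$ and $\nabla g_\nu=Z_\nu$. We will combine \eqref{eq:three} with
the expansion
\begin{equation}\label{eq:square}
2\ip{Y-P}{P-P'}+\nf{Y-P}^2=\nf{Y-P'}^2-\nf{P-P'}^2.
\end{equation}

\section{Alternating Linearization Method for RPCP}\label{sec:alm}
In this section $\delta=0$. Smoothing both terms of \eqref{eq:spcp} and eliminating $S$ leaves the
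function
\[
\Phi(L):=f_\mu(L)+g_\nu(\po(D)-L),
\]
to which \cite{AGM} applies the method of \cite{GMS}, shown as Algorithm~\ref{alg:alm}. Let
$\tau:=\frac12\max\{r,\xi^2|\Omega|\}$, which is $r/2$ for the usual $\xi$. The next theorem contains
\cite[Theorem~4.1]{AGM}.

\begin{algorithm}[h]
\caption{Alternating Linearization Method (ALM)}\label{alg:alm}
\begin{algorithmic}[1]
\STATE \textbf{input:} $L_0\in\br^{m\times n}$ and $\mu,\nu,\rho>0$; set $S_0\gets\po(D)-L_0$
\FOR{$k=0,1,\dots$}
\STATE $L_{k+1}\gets\argmin_L\ f_\mu(L)-\ip{\nabla g_\nu(S_k)}{L}+\frac1{2\rho}\nf{L+S_k-\po(D)}^2$
\STATE $S_{k+1}\gets\argmin_S\ g_\nu(S)-\ip{\nabla f_\mu(L_{k+1})}{S}+\frac1{2\rho}\nf{L_{k+1}+S-\po(D)}^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alm}
If $\rho\le\min\{\mu,\nu\}$, then for every matrix $L'$ and every $k\ge1$,
\begin{equation}\label{eq:almrate}
\Phi(\po(D)-S_k)-\Phi(L')\le\frac{\nf{L_0-L'}^2}{4\rho k}.
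\end{equation}
If $\mu=\nu=\epsilon/(4\tau)$ and $\beta\mu\le\rho\le\mu$ with $0<\beta\le1$, then
$(\po(D)-S_k,S_k)$ is $\epsilon$-optimal for \eqref{eq:spcp} whenever
$k\ge2\tau\nf{L_0-L^*}^2/(\beta\epsilon^2)$.
\end{theorem}
\begin{proof}
Put $P_{2k}:=\po(D)-S_k$ and $P_{2k+1}:=L_{k+1}$. The subproblem that produces $P_j$ has zero
gradient at its minimizer, which means that
\[
\nabla f_\mu(P_a)-\nabla g_\nu(\po(D)-P_b)=(P_{j-1}-P_j)/\rho,\qquad\text{where }\{a,b\}=\{j-1,j\}.
\]
Apply \eqref{eq:three} to $f_\mu$ with $(Y,P,P')=(P_a,P_j,L')$, and to $g_\nu$ with these three
matrices replaced by $\po(D)-P_b$, $\po(D)-P_j$ and $\po(D)-L'$. One quadratic term vanishes, and
the other is at most $\nf{P_{j-1}-P_j}^2/(2\rho)$. Adding and using \eqref{eq:square} gives
\begin{equation}\label{eq:half}
2\rho\,[\Phi(P_j)-\Phi(L')]\le\nf{P_{j-1}-L'}^2-\nf{P_j-L'}^2.
\end{equation}
The choice $L'=P_{j-1}$ shows that $\Phi(P_j)$ is nonincreasing. Summing \eqref{eq:half} over
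$j=1,\dots,2k$ therefore yields \eqref{eq:almrate}. For the last claim take $L'=L^*$. By
\eqref{eq:approx}, the error in \eqref{eq:spcp} is at most
$(\mu+\nu)\tau+\nf{L_0-L^*}^2/(4\rho k)\le\epsilon$.
\end{proof}

\subsection{Solving the Subproblems}
Line~3 minimizes $f_\mu(L)+\frac1{2\rho}\nf{L-M}^2$, where $M:=\po(D)-S_k+\rho Z_\nu(S_k)$. Shrink
$M$ with parameter $\mu+\rho$, so that $M=X+(\mu+\rho)W$ with $W=W_{\mu+\rho}(M)$, and put
$L:=X+\mu W$. Lemma~\ref{lem:smooth} gives $\nabla f_\mu(L)=W=(M-L)/\rho$, so $L$ is the minimizer.
The same argument solves line~4, and we obtain
\[
L_{k+1}=M-\rho W,\qquad S_{k+1}=M'-\rho Z_{\nu+\rho}(M'),\qquad M':=\po(D)-L_{k+1}+\rho W.
\]
An iteration of ALM thus needs a single SVD.

\section{Proximal Gradient Method for SPCP}\label{sec:pspg}
Now let $\delta\ge0$ be arbitrary. PSPG smooths only the nuclear norm and minimizes
\[
F_\mu(L,S):=f_\mu(L)+g(S)
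\]
over $\chi$. It is shown as Algorithm~\ref{alg:pspg}. The listing in \cite{AGM} leaves the initial
momentum unspecified, and we use the initialization of \cite{BT}, for which $t_1=1$ and $Y_1=L_0$.

\begin{algorithm}[h]
\caption{Partially Smooth Proximal Gradient (PSPG)}\label{alg:pspg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $L_0\in\br^{m\times n}$ and $\mu>0$; set $S_0\gets\po(D)-L_0$, $L_{-1}\gets L_0$, $t_0\gets0$
\FOR{$k=1,2,\dots$}
\STATE $t_k\gets\big(1+\sqrt{1+4t_{k-1}^2}\big)/2$
\STATE $Y_k\gets L_{k-1}+\frac{t_{k-1}-1}{t_k}(L_{k-1}-L_{k-2})$
\STATE $(L_k,S_k)\gets\argmin\big\{g(S)+\ip{\nabla f_\mu(Y_k)}{L}+\frac1{2\mu}\nf{L-Y_k}^2:(L,S)\in\chi\big\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

After completing the square, line~5 takes the form
\begin{equation}\label{eq:sub}
\min\Big\{g(S)+\frac1{2\rho}\nf{L-X}^2:(L,S)\in\chi\Big\},
\end{equation}
with $\rho=\mu$ and $X=Y_k-\mu W_\mu(Y_k)$. Think of \eqref{eq:sub} as dividing $A:=\po(D)-X$ among
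the sparse part $S$, the displacement $L-X$ and the residual. Shrinkage with a parameter
$\lambda\ge\rho$ suggests the division
\[
A=S+\rho Z+(\lambda-\rho)Z,\qquad Z=Z_\lambda(A),
\]
and we choose $\lambda$ so that the last term has norm $\delta$.

\begin{lemma}\label{lem:sub}
Let $\rho>0$ and $X\in\br^{m\times n}$, and put $A:=\po(D)-X$ and
$\psi(\lambda):=(\lambda-\rho)\nf{Z_\lambda(A)}$.
\begin{itemize}
\item[(a)] If $\nf{\po(A)}>\delta$, then $\psi(\lambda)=\delta$ has a unique root $\lambda^*\ge\rho$,
which can be found in $\cO(|\Omega|\log|\Omega|)$ time. Put $Z:=Z_{\lambda^*}(A)$ and
$S:=A-\lambda^*Z$.
\item[(b)] If $\nf{\po(A)}\le\delta$, put $Z:=0$ and $S:=A-\po(A)$.
\end{itemize}
In both cases let $L:=X+\rho Z$. Then $(L,S)$ solves \eqref{eq:sub}, and
\begin{equation}\label{eq:cert}
g(S)-g(S')\le\ip{Z}{L'-L}\qquad\text{for all }(L',S')\in\chi.
\end{equation}
\end{lemma}
\begin{proof}
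\emph{Optimality.} The residual $N:=\po(D)-L-S$ equals $(\lambda^*-\rho)Z$ in case (a) and $\po(A)$
in case (b). In both cases
\[
\nf{N}\le\delta,\qquad\ip{Z}{N}=\delta\nf{Z},\qquad Z\in\cB_g,\qquad\ip{Z}{S}=g(S),
\]
where the last equality in case (a) is \eqref{eq:shrink}. So $(L,S)\in\chi$. If $(L',S')\in\chi$ has
residual $N'$, then $g(S')\ge\ip{Z}{S'}$, and $\ip{Z}{N'}\le\delta\nf{Z}$ by the Cauchy--Schwarz
inequality. Hence
\[
g(S)-g(S')\le\ip{Z}{S-S'}=\ip{Z}{L'-L}+\ip{Z}{N'-N}\le\ip{Z}{L'-L},
\]
which is \eqref{eq:cert}. Since $L-X=\rho Z$, the objective of \eqref{eq:sub} at $(L',S')$ minus its
value at $(L,S)$ is
\begin{equation}\label{eq:gap}
g(S')-g(S)+\ip{Z}{L'-L}+\frac1{2\rho}\nf{L'-L}^2\ \ge\ \frac1{2\rho}\nf{L'-L}^2\ \ge\ 0.
\end{equation}

\emph{The root.} In case (a) write
\[
\psi(\lambda)=(1-\rho/\lambda)\,c(\lambda),\qquad
c(\lambda):=\Big(\sum_{(i,j)\in\Omega}\min\{|A_{ij}|,\xi\lambda\}^2\Big)^{1/2}.
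\]
The function $c$ is positive, continuous and nondecreasing for $\lambda>0$. So $\psi$ is negative on
$(0,\rho)$, and on $[\rho,\infty)$ it increases strictly and continuously from $0$ towards
$\nf{\po(A)}>\delta$. Thus $\lambda^*$ exists and is unique, and a number $a>0$ exceeds $\lambda^*$
exactly when $\psi(a)>\delta$. Sort the numbers $|A_{ij}|/\xi$, $(i,j)\in\Omega$. A binary search
among the positive ones, with $\cO(\log|\Omega|)$ evaluations of $\psi$, determines which of them
exceed $\lambda^*$. Let $p$ be their number, and let $b$ be the sum of $A_{ij}^2$ over the rest of
$\Omega$. Then $\lambda^*$ satisfies
\begin{equation}\label{eq:quartic}
(1-\rho/\lambda)^2\,(b+p\,\xi^2\lambda^2)=\delta^2,
\end{equation}
and it is the only root in $[\rho,\infty)$ because the left side is strictly increasing there.
Multiplied by $\lambda^2$, this is a polynomial equation of degree at most four.
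\end{proof}

By \eqref{eq:gap}, all minimizers of \eqref{eq:sub} have the same $L$ and the same value $g(S)$, so
the choice of minimizer in line~5 does not matter.

Lemma~\ref{lem:sub} contains \cite[Lemma~6.1]{AGM}, where $X$ is written
$q(\tilde L)=\tilde L-\rho Q$. Indeed, for $\delta>0$ the substitution $\lambda=\rho+1/\theta$ turns
$\psi$ into the function
$\phi(\theta)=\big\|\min\{\xi/\theta,\ |\po(A)|/(1+\rho\theta)\}\big\|_F$ of that lemma, the minimum
being taken entrywise. On $\Omega$, the matrix $S$ is then the shrinkage of $D-X$ at level
$\xi\lambda^*=\xi(1+\rho\theta^*)/\theta^*$, and $L=(X+\rho\theta^*(D-S))/(1+\rho\theta^*)$. Off
$\Omega$ we have $L=X$ and $S=-X$. Case (b) corresponds to $\theta^*=0$. For $\delta=0$ the shrinkage
level is $\xi\rho$ and $L=\po(D)-S$.

\begin{theorem}\label{thm:main}
An iteration of Algorithm~\ref{alg:pspg} costs one SVD-based shrinkage and
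$\cO(mn+|\Omega|\log|\Omega|)$ further operations. For every $k\ge1$ the point $(L_k,S_k)$ lies in
$\chi$, and
\begin{equation}\label{eq:rate}
F_\mu(L_k,S_k)-F_\mu(L',S')\le\frac{2\nf{L_0-L'}^2}{\mu(k+1)^2}\qquad\text{for all }(L',S')\in\chi.
\end{equation}
If $\mu=\epsilon/r$, then $(L_k,S_k)$ is $\epsilon$-optimal for \eqref{eq:spcp} whenever
$k+1\ge2\sqrt r\,\nf{L_0-L^*}/\epsilon$.
\end{theorem}
\begin{proof}
The cost and the feasibility follow from Lemma~\ref{lem:sub}. With $W=W_\mu(Y_k)$, that lemma also
gives $L_k=Y_k-\mu W+\mu Z$, that is, $W-Z=(Y_k-L_k)/\mu$. For any $(P,R)\in\chi$, \eqref{eq:three}
and \eqref{eq:cert} read
\[
f_\mu(L_k)-f_\mu(P)\le\ip{W}{L_k-P}+\frac1{2\mu}\nf{Y_k-L_k}^2,\qquad
g(S_k)-g(R)\le-\ip{Z}{L_k-P}.
\]
Adding them and using \eqref{eq:square}, we get
\begin{equation}\label{eq:step}
2\mu\,[F_\mu(L_k,S_k)-F_\mu(P,R)]\le\nf{Y_k-P}^2-\nf{L_k-P}^2.
\end{equation}

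Let $v_k:=F_\mu(L_k,S_k)-F_\mu(L',S')$ and $\Delta_k:=t_kL_k-(t_k-1)L_{k-1}-L'$, and take
\[
(P,R):=(1-1/t_k)\,(L_{k-1},S_{k-1})+(1/t_k)\,(L',S')\in\chi.
\]
Then $t_k(L_k-P)=\Delta_k$, and $t_k(Y_k-P)=\Delta_{k-1}$ by line~4. By convexity, the bracket in
\eqref{eq:step} is at least $v_k-(1-1/t_k)v_{k-1}$. Line~3 gives $t_k^2-t_k=t_{k-1}^2$, so
multiplying \eqref{eq:step} by $t_k^2$ yields
\[
2\mu t_k^2v_k+\nf{\Delta_k}^2\le2\mu t_{k-1}^2v_{k-1}+\nf{\Delta_{k-1}}^2\le\dots\le
\nf{\Delta_0}^2=\nf{L_0-L'}^2.
\]
Since $t_1=1$ and $t_k\ge t_{k-1}+\frac12$, we have $t_k\ge(k+1)/2$, and \eqref{eq:rate} follows.

Finally, take $(L',S')=(L^*,S^*)$ and $\mu=\epsilon/r$. By \eqref{eq:approx}, the error in
\eqref{eq:spcp} is at most $\epsilon/2+2r\nf{L_0-L^*}^2/(\epsilon(k+1)^2)$, which is at most
$\epsilon$ for the stated $k$.
\end{proof}

For fixed $\mu$, \eqref{eq:rate} shows that the objective values converge to $\min_\chi F_\mu$. The
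iterates therefore stay in a compact level set, and all their cluster points minimize $F_\mu$ on
$\chi$. For $L_0=0$ the iteration bound can be evaluated in advance, because $(0,\po(D))\in\chi$
gives $\nf{L^*}\le\|L^*\|_*\le\xi\|\po(D)\|_1$.

The same computation covers the accelerated ALM of \cite{GMS}, whose $\cO(1/\epsilon)$ bound for RPCP
is quoted in \cite{AGM}.

\begin{corollary}\label{cor:falm}
Let $\delta=0$ and $\rho\le\min\{\mu,\nu\}$. Replace line~5 of Algorithm~\ref{alg:pspg} by one
iteration of Algorithm~\ref{alg:alm} started at $Y_k$. Call its sparse output $S_k$, and put
$L_k:=\po(D)-S_k$. Then for all $L'$ and $k\ge1$,
\[
\Phi(L_k)-\Phi(L')\le\frac{\nf{L_0-L'}^2}{\rho(k+1)^2}.
\]
With the parameters in the last claim of Theorem~\ref{thm:alm}, $(L_k,S_k)$ is $\epsilon$-optimal for
\eqref{eq:spcp} whenever $k+1\ge\sqrt{8\tau/\beta}\,\nf{L_0-L^*}/\epsilon$.
\end{corollary}
\begin{proof}
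Add \eqref{eq:half} for $j=1$ and $j=2$, where now $P_0=Y_k$ and $P_2=L_k$. Since
$\Phi(P_2)\le\Phi(P_1)$, we get $4\rho\,[\Phi(L_k)-\Phi(P)]\le\nf{Y_k-P}^2-\nf{L_k-P}^2$ for every
$P$. This is \eqref{eq:step} with $\Phi$ in place of $F_\mu$ and $2\rho$ in place of $\mu$. The
passage from \eqref{eq:step} to \eqref{eq:rate} used only convexity and lines~3 and~4, so it gives
the first claim. The second follows from \eqref{eq:approx} as in Theorem~\ref{thm:alm}.
\end{proof}

\section{Conclusion}
The complexity bounds of \cite{AGM} follow from the shrinkage identity \eqref{eq:shrink} and a
telescoping sum. The identity is used with parameter $\mu$ for the gradient step, with parameters
$\mu+\rho$ and $\nu+\rho$ for the ALM subproblems, and with parameter $\lambda^*$ for the
noise-constrained subproblem of PSPG. The algorithms are unchanged, and we refer to \cite{AGM} for
their numerical performance.

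\appendix
\section{Finding the Threshold in Linear Time}
The root $\lambda^*$ of Lemma~\ref{lem:sub} can be found in $\cO(|\Omega|)$ time. This improves the
bound of \cite{AGM} and is not needed above. The method is the median search that
Brucker~\cite{Bru} used for quadratic knapsack problems. It relies on the fact that a median of $N$
numbers can be found in $\cO(N)$ time~\cite{BFPRT}.

Call the number $|A_{ij}|/\xi$, $(i,j)\in\Omega$, \emph{high} if it exceeds $\lambda^*$ and \emph{low}
otherwise. Zeros are low. Keep a list of the numbers not yet classified, the count $p$ of those known
to be high, and the sum $b$ of $A_{ij}^2$ over those known to be low. Throughout, the listed numbers
lie above the known low ones and below the known high ones. If $a$ is a median of the list, then
\[
c(a)^2=b+p\,\xi^2a^2+\sum_{\text{list}}\min\{|A_{ij}|,\xi a\}^2,
\]
so $\psi(a)$ can be evaluated in time proportional to the length of the list. If $\psi(a)\le\delta$,
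all listed numbers that are at most $a$ are low. Otherwise all those that are at least $a$ are high.
Either way, at least half of the list is removed and the ordering property is preserved. The list is
therefore exhausted in $\cO(|\Omega|)$ total time, and \eqref{eq:quartic} then gives $\lambda^*$. With
this change, an iteration of PSPG costs one SVD-based shrinkage and $\cO(mn)$ further operations.

\end{document}
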